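# On the Inherent Cost of Infra Contraction in Horn Logic and in the $\mathcal{EL}$ Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Infra contraction was proposed as the basic form of belief set contraction for Horn logic, partly with a view to the tractable description logic $\mathcal{EL}$. We ask how hard it is to decide what is believed after a sequence of changes, when *any* operator satisfying Closure, Inclusion, Success and Core-retainment may be chosen. For Horn logic polynomial time suffices, even for a maxichoice operator satisfying the supplementary AGM postulates. Our main result is that this fails for $\mathcal{EL}$. For every such operator, inference after one contraction and one expansion is Tower-hard, even if the initial beliefs are generated by inclusions between concept names. Over finite vocabularies, we give an operator that meets this bound for arbitrary sequences of contractions and expansions. We also show that a single contraction can force a TBox of non-elementary size, even with auxiliary symbols. Finally, in $\mathcal{EL}_\bot$ we exhibit one fixed revision whose result is an undecidable theory, for every revision obtained by the Levi identity from an inconsistency-based contraction satisfying the corresponding four postulates.

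## 1. Introduction

Building on the work of Delgrande (2008), Booth, Meyer, Varzinczak and Wassermann (2011) argued that partial meet contraction is too restrictive for Horn belief sets. In its place they put the larger class of *infra* contractions. They proved that this class coincides with Hansson's (1994) kernel contraction, and they characterized it by postulates whose only minimal change requirement is *Core-retainment*. Among the tasks they left open were adding the supplementary AGM postulates and carrying the theory over to the $\mathcal{EL}$ family, where it might serve to repair ontologies.

The attraction of both Horn logic and $\mathcal{EL}$ is that reasoning takes polynomial time. It is therefore natural to ask whether beliefs can be *changed* rationally in these logics without losing this advantage. Hardness results for particular operators do not settle the matter. The infra contractions form a wide class, and one might expect a cheap operator to lie somewhere in it.

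We answer the question for the whole class at once. Call an operator *admissible* if it satisfies Closure, Inclusion, Success and Core-retainment. The table gives the complexity of inference after a sequence of expansions and contractions, over a finite vocabulary, for the *best* admissible operator. Following Delgrande, we distinguish removing a consequence (*e*-contraction) from making room for a new formula (*i*-contraction).

| | Horn logic | $\mathcal{EL}$ | $\mathcal{EL}_\bot$ |
|---|---|---|---|
| *e*-contraction | in P | Tower-complete | Tower-complete |
| *i*-contraction | in P | no inconsistency arises | undecidable |

The lower bounds are the main contribution. They hold for every admissible operator, and they need only one contraction followed by one expansion. The reason is that a contraction can be *forced*, in the sense that the postulates allow exactly one outcome. In $\mathcal{EL}$ a forced outcome can make copies of a concept while erasing its old labels. An ordinary TBox then turns this copying into a computation.

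Section 2 fixes notation. Section 3 introduces the postulates and the operator used for the upper bounds. Sections 4 and 5 treat Horn logic and $\mathcal{EL}$, and Section 6 treats revision. Related work and open questions follow. All theorems are proved in Appendix A.

## 2. Preliminaries

We work over a finite vocabulary of concept names $A,B,\dots$ and role names $r,s,\dots$ In decision problems the vocabulary is part of the input. The concepts of $\mathcal{EL}$ are given by
$$C ::= \top \mid A \mid C\sqcap C \mid \exists r.C,$$
with the usual semantics over non-empty domains. The logic $\mathcal{EL}_\bot$ adds $\bot$, and we identify every concept containing $\bot$ with $\bot$. The *depth* of a concept is its nesting depth of existential restrictions.

A *formula*, or *TBox*, is a finite conjunction of *inclusions* $C\sqsubseteq D$. Horn logic is $\mathcal{EL}_\bot$ without role names. A *belief set* is a set $K=Cn(K)$ of formulas closed under consequence. Its *expansion* by $\varphi$ is $K+\varphi=Cn(K\cup\{\varphi\})$. The set of formulas true in an interpretation $\mathcal I$ is $Th(\mathcal I)$.

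We use the following standard facts (Baader, Küsters, & Molitor, 1999; Küsters, 2001; Baader, Brandt, & Lutz, 2005).

- A concept $C\neq\bot$ can be read as a finite tree interpretation $\mathcal I_C$. An element satisfies $C$ if and only if it is the image of the root under a homomorphism from $\mathcal I_C$. Hence homomorphisms preserve concepts, and $\models C\sqsubseteq D$ if and only if the root of $\mathcal I_C$ satisfies $D$.
- An element of a direct product satisfies a concept if and only if both its coordinates do. Hence $\mathcal I\times\mathcal J$ is a model of $Th(\mathcal I)\cap Th(\mathcal J)$.
- Treat conjunctions as sets of names and existential restrictions. A concept $C\ne\bot$ is *reduced* if no conjunct, at any depth, subsumes another conjunct of the same conjunction. Every $C\neq\bot$ has a unique reduced equivalent, computable in polynomial time. If $C$ is reduced, the identity is the only endomorphism of $\mathcal I_C$.
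- Entailment between formulas is decidable in polynomial time.

We call $\mathcal J$ a *retract* of $\mathcal I$ if there are homomorphisms $\mathcal J\to\mathcal I\to\mathcal J$ whose composite is the identity. Since homomorphisms preserve concepts, this implies $Th(\mathcal I)\subseteq Th(\mathcal J)$.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. The class Tower consists of the problems decidable in time $\mathrm{tow}(p(n))$ for an elementary function $p$. Hardness is under elementary reductions (Schmitz, 2016). No Tower-hard problem is decidable in $k$-fold exponential time for any fixed $k$.

## 3. Belief Set Contraction

An *operator* assigns a set of formulas to each belief set and formula, over each vocabulary. The postulates we need are those of Alchourrón, Gärdenfors and Makinson (1985), with Core-retainment in the place of Recovery.

$(K{-}1)$ $K-\varphi$ is a belief set. (Closure)

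$(K{-}2)$ $K-\varphi\subseteq K$. (Inclusion)

$(K{-}3)$ If $\varphi\notin K$, then $K-\varphi=K$. (Vacuity)

$(K{-}4)$ If $\not\models\varphi$, then $\varphi\notin K-\varphi$. (Success)

$(K{-}5)$ If $\varphi\equiv\psi$, then $K-\varphi=K-\psi$. (Extensionality)

$(CR)$ If $\psi\in K\setminus(K-\varphi)$, then $X\not\models\varphi$ and $X\cup\{\psi\}\models\varphi$ for some $X\subseteq K$. (Core-retainment)

$(K{-}7)$ $(K-\varphi)\cap(K-\psi)\subseteq K-(\varphi\wedge\psi)$.

$(K{-}8)$ If $\varphi\notin K-(\varphi\wedge\psi)$, then $K-(\varphi\wedge\psi)\subseteq K-\varphi$.

**Definition 1 (Admissible Operators)** *An* admissible *e*-contraction *is an operator $-$ satisfying $(K{-}1)$, $(K{-}2)$, $(K{-}4)$ and $(CR)$. An* admissible *i*-contraction *is an operator $\div$ such that*

- *$K\div\varphi$ is a belief set contained in $K$;*
- *if $\varphi$ is consistent, then $K\div\varphi$ is consistent with $\varphi$; and*
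- *if $\psi\in K\setminus(K\div\varphi)$, then some $X\subseteq K$ is consistent with $\varphi$ while $X\cup\{\psi\}$ is not.*

Recall that a *remainder set* is a maximal subset of $K$ not entailing $\varphi$. An infra contraction returns a belief set that contains the intersection of all remainder sets and is contained in one of them. A formula that it removes is missing from some remainder set, and that set witnesses $(CR)$. So all infra contractions, and in particular all partial meet contractions, are admissible. So are all belief set kernel contractions.

**Definition 2 (Query Problem)** *A* history *is a finite sequence of expansions and contractions, applied in order starting from $Cn(\emptyset)$. The* query problem *for given operators asks whether a given formula belongs to the result of a given history.*

The definition does not prescribe how beliefs are stored. A lower bound for the query problem thus applies to every data structure. To make such a bound apply to every operator as well, we use the following.

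**Observation 1 (Forced Contraction)** *If there is a greatest subset $K^*$ of $K$ not entailing $\varphi$, then $K-\varphi=K^*$ for every admissible e-contraction. If there is a greatest subset $K^*$ of $K$ consistent with $\varphi$, then $K\div\varphi=K^*$ for every admissible i-contraction.*

Indeed, Closure, Inclusion and Success place the result inside $K^*$. No $\psi\in K^*$ can be removed, because a witness $X$ for its removal would satisfy $X\cup\{\psi\}\subseteq K^*$.

For the upper bounds we need a concrete operator. Fix an order on the vocabulary. Extend it, by recursion on depth, to a linear order $\prec$ on conjuncts and on reduced concepts:

- names precede existential restrictions;
- $\exists r.C\prec\exists s.D$ if $C\prec D$, or if $C=D$ and $r$ precedes $s$;
- $C\prec D$ if the greatest conjunct belonging to exactly one of $C$ and $D$ belongs to $D$.

**Definition 3 (Tree Contraction)** *For a non-tautology $\varphi$, let $c(\varphi)$ be the $\prec$-least reduced left-hand side of a non-tautological conjunct of $\varphi$.* Tree contraction *is defined by $K-\varphi=K\cap Th(\mathcal I_{c(\varphi)})$ if $\varphi\in K$ and $\not\models\varphi$, and by $K-\varphi=K$ otherwise.*

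**Theorem 1** *In Horn logic, $\mathcal{EL}$ and $\mathcal{EL}_\bot$, tree contraction satisfies all the postulates listed above. It returns a remainder set whenever $\not\models\varphi$.*

## 4. Horn Belief Set Contraction

In Horn logic $\mathcal I_{c(\varphi)}$ is a single valuation. There is an equally simple *i*-contraction.

**Definition 4 (Least Model *i*-Contraction)** *If the Horn formula $\varphi$ is consistent and $K\cup\{\varphi\}$ is not, let $K\div\varphi=K\cap Th(v)$, where $v$ is the least valuation satisfying $\varphi$. Otherwise let $K\div\varphi=K$.*

**Theorem 2** *In Horn logic, least model i-contraction is admissible. The query problem for histories of expansions, tree contractions and least model i-contractions is decidable in polynomial time.*

The proof stores the current beliefs as a Horn formula with auxiliary atoms. Each step adds polynomially many clauses, independently of the number already present. These operators are not meant to reflect any particular agent's priorities. They show that in Horn logic the postulates are compatible with tractability.

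## 5. $\mathcal{EL}$ Belief Set Contraction

The following example shows what changes when roles are available.

**Example 1** *Let $K=Cn(A\sqsubseteq B)$, let $C=\exists s.A\sqcap\exists s.B$, and contract by $C\sqsubseteq\exists s.(A\sqcap B)$. By Lemma A.3, every admissible e-contraction returns $K\cap Th(\mathcal I_C)$. This set contains $\exists s.A\sqsubseteq\exists s.B$, but not $\exists s.A\sqsubseteq\exists s.(A\sqcap B)$.*

Before the contraction, an $s$-successor labelled $A$ acquires the label $B$. Afterwards it acquires a *sibling* labelled $B$, which need not be labelled $A$. Thus information can be overwritten, whereas reasoning with a TBox only accumulates it. A polynomial-size inclusion can force the same behaviour for all trees up to a given depth.

**Theorem 3** *Let $-$ be any admissible e-contraction for $\mathcal{EL}$ or $\mathcal{EL}_\bot$. It is Tower-hard to decide, given $T,\varphi,\gamma,\theta$, whether*
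$$\theta\in(Cn(T)-\varphi)+\gamma .$$
*This holds even if $T$ consists of inclusions between concept names, $\varphi$ and $\theta$ are single inclusions, and only two role names occur.*

The bound is optimal, and the final expansion cannot be dropped.

**Theorem 4** *In $\mathcal{EL}$ and $\mathcal{EL}_\bot$, the query problem for histories of expansions and tree contractions is in Tower. It is decidable in polynomial time for histories in which no expansion comes after a contraction.*

**Corollary 1** *In $\mathcal{EL}$ and $\mathcal{EL}_\bot$, tree contraction has a Tower-complete query problem, and no admissible e-contraction has an elementary one.*

Auxiliary symbols, which rescue the Horn case, do not help here.

**Theorem 5** *There are a fixed TBox $T$ of eight inclusions between concept names, and $\mathcal{EL}$ inclusions $\varphi_d$ of size $O(d^3)$ over a fixed vocabulary, with the following property. Let $-$ be any admissible e-contraction for $\mathcal{EL}$. Every $\mathcal{EL}$ TBox, possibly with additional symbols, whose consequences in the original vocabulary are exactly $Cn(T)-\varphi_d$ has size at least $\mathrm{tow}(d)$.*

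The difficulty comes from the weakness of the language. Suppose that Boolean combinations of inclusions are allowed as formulas. Then contracting $Cn(\kappa)$ by a non-tautological consequence $\varphi$ may return $Cn(\kappa\vee\neg\varphi)$, which is full meet contraction. Satisfiability in that language is in NP: one guesses which inclusions hold, and checks that they are consistent and entail none of the others. This suffices because models of inclusions are closed under disjoint union. So the richer language has an admissible operator whose query problem is in $\mathrm{P}^{\mathrm{NP}}$.

## 6. Inconsistency-Based Contraction and Revision

Without negation, the Levi identity takes the following form.

**Definition 5 (Levi Revision)** *The revision generated by an i-contraction $\div$ is $K\star\varphi=(K\div\varphi)+\varphi$.*

An *e*-contraction can always use a countermodel of bounded depth, and this is why Theorem 4 holds. An *i*-contraction must make room for a whole model of the new formula, which may have infinite paths. Copying can then be forced at every depth.

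**Theorem 6** *There are a fixed TBox $T$ of inclusions between concept names and a fixed consistent $\mathcal{EL}_\bot$ TBox $\chi$ such that all admissible i-contractions generate the same belief set $Cn(T)\star\chi$. This belief set is undecidable.*

**Corollary 2** *The belief set $Cn(T)\star\chi$ is not the set of $\mathcal{EL}_\bot$ consequences, in the original vocabulary, of any finite theory in a decidable extension of $\mathcal{EL}_\bot$, even one using additional symbols.*

## 7. Related Work

The complexity of belief change has mostly been studied for particular operators, for instance by Eiter and Gottlob (1992) and, for iterated change, by Liberatore (1997). Klumpp and Ribeiro (2024) show that uncomputable AGM contractions *exist* in a broad class of Boolean logics, and they construct computable ones for LTL. Theorems 3 and 6 instead concern *every* admissible operator, in logics where entailment is tractable. Ribeiro, Wassermann, Flouris and Antoniou (2013) study Relevance as a replacement for Recovery. Relevance implies Core-retainment, so Theorems 3 and 5 cover that proposal as well.

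Intersecting a Horn belief set with the theory of a valuation is the weak remainder construction of Delgrande and Wassermann (2013). Zhuang and Pagnucco (2012) obtain the supplementary postulates from orderings of valuations. Adaricheva, Sloan, Szörényi and Turán (2012) characterize Horn remainder sets by valuations. They also give examples in which almost all choice functions lead to exponentially large Horn formulas. The Horn cases of Theorems 1 and 2 combine these ideas with the familiar device of renaming atoms apart. We include them mainly as the point of comparison.

For $\mathcal{EL}$, the closest work is by Hieke, Kriegel and Nuradiansyah (2021), who repair a TBox by intersecting its consequences with the theory of a countermodel; see also Kriegel (2020). Tree contraction is an instance of that idea. Baader, Kriegel, Nuradiansyah and Peñaloza (2018) define optimal repairs and show that they can fail to exist for an ABox with a static TBox. Kriegel (2022) computes optimal TBox repairs when the permitted left-hand sides are fixed in advance. Theorem 5 shows what lifting such a restriction can cost. Bounds that are non-elementary in the role depth also arise for a different task, that of characterizing ontologies by examples (Funk, Hosemann, & Lutz, 2026).

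Our reductions use conjunctive grammars (Okhotin, 2001) and the nested counters of Stockmeyer (1974). The new ingredient is the simulation of such grammars by a forced contraction.

## 8. Concluding Remarks

Core-retainment is compatible with efficient belief set change in Horn logic. In $\mathcal{EL}$, together with Closure, Inclusion and Success, it makes contraction followed by expansion non-elementary. In $\mathcal{EL}_\bot$ it makes Levi revision undecidable. For *e*-contraction, also requiring maximality and the supplementary postulates changes neither the polynomial bound nor the Tower bound.

An efficient general method for $\mathcal{EL}$ must therefore give something up. It may work with belief bases, protect only a restricted class of consequences, or restrict its inputs. Our Tower-hard instances use inclusions of unbounded depth, and we leave open the exact complexity at each fixed depth. We also leave open which syntactic restrictions on the new formula make Levi revision decidable.

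## Appendix A. Proofs of Main Theorems

### A.1 Tree Contraction

**Lemma A.1** *If $C$ and $D$ are reduced and some node of $\mathcal I_D$ satisfies $C$, then $C\preceq D$.*

**Proof:** By induction, a concept of smaller depth is $\prec$-smaller. This settles the case of a node other than the root. So let $\models D\sqsubseteq C$, and use induction on depth.

Suppose that the greatest conjunct $\alpha$ on which $C$ and $D$ differ belongs to $C$. Some conjunct $\beta\ne\alpha$ of $D$ satisfies $\models\beta\sqsubseteq\alpha$. The two are existential restrictions on the same role, so $\alpha\prec\beta$ by induction. By the choice of $\alpha$, the conjunct $\beta$ also belongs to $C$. This contradicts the assumption that $C$ is reduced. ∎

**Lemma A.2** *If $C$ is reduced and $\mathcal I_C\not\models\psi$, then there is a concept $C'$, satisfied nowhere in $\mathcal I_C$, with $\models C'\sqsubseteq C$ and $\psi\models C\sqsubseteq C'$.*

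**Proof:** Let a conjunct $E\sqsubseteq F$ of $\psi$ fail at the node $x$. Obtain $C'$ by conjoining $F$ to $C$ at $x$. Both entailments are immediate, and the case $F=\bot$ is clear. Otherwise, a homomorphism $\mathcal I_{C'}\to\mathcal I_C$ would restrict to the identity on $\mathcal I_C$, and then $x$ would satisfy $F$. ∎

**Lemma A.3** *Let $C$ be reduced and $\not\models C\sqsubseteq D$. Suppose that whenever $(C\sqsubseteq C')\in K$, either $\models C\sqsubseteq C'$ or $\models C'\sqsubseteq D$. Then every admissible e-contraction of $K$ by $C\sqsubseteq D$ returns $K\cap Th(\mathcal I_C)$.*

**Proof:** The set $K\cap Th(\mathcal I_C)$ does not entail $C\sqsubseteq D$. Let $\psi\in K$ lie outside it, and take $C'$ from Lemma A.2. Then $(C\sqsubseteq C')\in K$ and $\not\models C\sqsubseteq C'$. Hence $\models C'\sqsubseteq D$, and so $\psi\models C\sqsubseteq D$. Observation 1 applies. ∎

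**Proof of Theorem 1:** By Lemma A.1, $c(\varphi)$ is the least reduced $C$ with $\mathcal I_C\not\models\varphi$. This gives $(K{-}5)$. Postulates $(K{-}1)$–$(K{-}4)$ are immediate.

Postulates $(K{-}7)$ and $(K{-}8)$ are immediate if $\varphi\wedge\psi$ is a tautology or lies outside $K$. Otherwise $c(\varphi\wedge\psi)$ equals $c(\varphi)$ or $c(\psi)$, which gives $(K{-}7)$. If $\varphi\notin K-(\varphi\wedge\psi)$, then $\varphi$ fails in $\mathcal I_{c(\varphi\wedge\psi)}$. Hence $c(\varphi)=c(\varphi\wedge\psi)$, which gives $(K{-}8)$.

It remains to prove maximality, from which $(CR)$ follows. Only the case of a non-tautology $\varphi\in K$ needs an argument. Let $C=c(\varphi)$ and $\psi\in K\setminus(K-\varphi)$, and take $C'$ from Lemma A.2. Consider a non-tautological conjunct $E\sqsubseteq D$ of $\varphi$, with $E$ reduced.

- If $E\neq C$, then $E$ is empty in $\mathcal I_C$ by Lemma A.1, so the conjunct belongs to $K-\varphi$.
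- If $E=C$, then $C'\sqsubseteq D$ belongs to $K-\varphi$, and together with $\psi$ it entails the conjunct.

Thus $(K-\varphi)\cup\{\psi\}\models\varphi$. ∎

### A.2 Upper Bounds

**Proof of Theorem 2:** For admissibility, only the third condition needs an argument. Let a clause $\bigwedge X\to p$ of $K$ fail in $v$, where $p$ may be $\bot$. Since $X\subseteq v$, the clause and $\varphi$ together entail $p$. If $p\neq\bot$, then $K\cap Th(v)$ contains every clause of $K$ with $p$ added to its body, and so all of $K$ follows. In either case, adding the clause to $K\cap Th(v)$ destroys consistency with $\varphi$.

For the algorithm, let $P$ consist of the atoms and $\bot$. Treat $\bot$ as an ordinary atom, and add the clauses $\bot\to p$, for $p\in P$, to every formula. Call a subset of $P$ *$K$-closed* if it is closed under the clauses of $K$. These sets are the models of $K$ together with $P$ itself.

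A set is $(K+\varphi)$-closed exactly when it is $K$-closed and $Cn(\varphi)$-closed. The closure of a set under $K\cap K'$ is the intersection of its closures under $K$ and under $K'$. Hence the $(K\cap K')$-closed sets are the intersections of a $K$-closed set with a $K'$-closed set.

We maintain a definite Horn formula $H$ whose models, restricted to $P$, are exactly the $K$-closed sets. For $K+\varphi$, conjoin $\varphi$. For $K\cap Cn(\varphi)$, rename each $p\in P$ to a fresh $p'$ in $H$ and to a fresh $p''$ in $\varphi$. Conjoin the two formulas and add
$$p\to p',\qquad p\to p'',\qquad p'\wedge p''\to p\qquad(p\in P).$$
Each step adds $O(|P|+|\varphi|)$ symbol occurrences, and membership in $K$ is decided by forward chaining in $H$.

Both contractions consist of polynomial-time tests, possibly followed by intersection with some $Th(v)$. The valuation $v$ is computable in polynomial time, and $Th(v)$ is axiomatized by the literals true in $v$. ∎

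**Lemma A.4** *Let $K=Cn(T)$ and let $C\neq\bot$ have depth $d$. Then $K\cap Th(\mathcal I_C)$ is axiomatized by the TBox $T'$ consisting of*

1. *its inclusions whose two sides have depth at most $d+2$, up to equivalence; and*
2. *the inclusions $E\sqcap\exists r_0.\cdots\exists r_d.\top\sqsubseteq F$, for $E\sqsubseteq F$ in $T$ and role names $r_0,\dots,r_d$.*

**Proof:** Clearly $T'\subseteq K\cap Th(\mathcal I_C)$. Let $\mathcal J\models T'$. Call an element *deep* if a path of length $d+1$ starts there, and *shallow* otherwise. A shallow element $y$ satisfies a strongest concept $E_y$, of depth at most $d$. It satisfies a concept $F$ exactly when it satisfies the truncation of $F$ to depth $d+1$ (the truncation of $\bot$ is $\bot$). Call an element *sound* if no inclusion of $K$ fails at it. Let $W$ be the set of elements that are deep or sound.

Suppose that $x\in W$ has an $r$-successor $y\notin W$. Then $K$ contains some $E_y\sqsubseteq F$ such that $F$ has depth at most $d+1$ and fails at $y$. We claim that $x$ satisfies $\exists r.(E_y\sqcap F)$. This is clear if $x$ is sound. If $x$ is deep, it follows from an inclusion of the first kind,
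$$\exists r_0.\cdots\exists r_d.\top\sqcap\exists r.E_y\sqsubseteq\exists r.(E_y\sqcap F).$$
So $x$ has an $r$-successor satisfying strictly more concepts than $y$. There are only finitely many possible $E_y$. By repetition we reach an $r$-successor in $W$ that satisfies every concept that $y$ does.

By induction on concepts, each element of $W$ therefore satisfies the same concepts in $\mathcal J$ as in the restriction of $\mathcal J$ to $W$. If $W\ne\emptyset$, that restriction is a model of $T$, by soundness and the inclusions of the second kind. Hence all deep elements are sound.

Now let $E\sqsubseteq F$ belong to $K\cap Th(\mathcal I_C)$, and let $x$ satisfy $E$. If $x$ is deep, it satisfies $F$ by soundness. Otherwise $E$ has depth at most $d$, so $T'$ contains the inclusion of $E$ in the truncation of $F$. Again $x$ satisfies $F$. ∎

**Proof of Theorem 4:** Let the input have size $n$. The number and the sizes of the reduced concepts of depth at most $n+2$ are bounded by $\mathrm{tow}(O(n))$. Maintain a finite TBox using Lemma A.4. Each of the at most $n$ steps multiplies its size by at most $\mathrm{tow}(O(n))$, and all entailment tests take polynomial time. The total time is $\mathrm{tow}(O(n))$.

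If no expansion comes after a contraction, the current belief set always has the form $Cn(T)\cap Th(\mathcal I_{C_1})\cap\dots\cap Th(\mathcal I_{C_k})$. The components are computable in polynomial time, and so is membership in each of them. ∎

### A.3 Layered Grammars

A *layered grammar* over an alphabet $\Gamma$ has finitely many nonterminals $X$, each with a *level* $\ell(X)\in\{0,\dots,d\}$. The start symbol $S$ has level $d$. Each level $j$ has a nonterminal $N_j$ whose only rule is $N_j\to\varepsilon$. The other rules have the forms
$$X\to Ya\quad(a\in\Gamma),\qquad X\to Y\,\&\,Z,\qquad X\to YZ .$$
Rules of the last form are *product rules*. All nonterminals in a rule have the same level, except possibly the $Z$ of a product rule. The languages $L(X)$ are the least ones closed under the rules, with $\&$ read as intersection.

The grammar is *stratified* if $\ell(Z)=\ell(X)-1$ in every product rule. It is *flat* if $d=0$ and $\varepsilon\notin L(Y)$ in every product rule.

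**Lemma A.5** *Non-emptiness of stratified grammars is Tower-hard.*

**Proof:** We reduce from the following Tower-hard problem: given a deterministic Turing machine and $n\ge1$ in unary, does the machine accept the empty input within $\mathrm{tow}(n)$ cells?

Let $B_k=\{0_k,1_k\}$ for $1\le k\le n$. Let $B_{n+1}$ be the set of triples of cell contents, where a content may include the machine's state or be a boundary mark. Let $B_{n+2}=\{\#\}$. Put $\Gamma_k=B_1\cup\dots\cup B_k$, so that $\Gamma_0=\emptyset$, and let $\Gamma=\Gamma_{n+2}$.

*Operations.* The rule $X\to N_{j+1}Z$ lifts a language from level $j$ to level $j+1$. So we can form unions, intersections and concatenations of languages already defined, and the languages of finite automata. Each operation adds polynomially many rules and at most one level. Existing nonterminals are shared.

The same holds for the operation
$$\mathrm{All}_k(L)=\{w \mid ub\in L\text{ whenever }w=ubv\text{ with }b\in B_k\text{ and }v\in\Gamma_k^*\}.$$
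To see this, let $L(Y)=L$ and $L(Z)=\Gamma^*$, both at level $j$. By induction on the length of words, $L(X)=\mathrm{All}_k(L)$ under the following rules:

- $X\to N_j\,\&\,N_j$;
- $X\to Xc$ for $c\in\Gamma_{k-1}$;
- $X\to X'\,\&\,Y$, and $X'\to Xb$ for $b\in B_k$;
- $X\to Zc$ for $c\notin\Gamma_k$.

Put $U_k=(\Gamma_{k-1}^*B_k)^*$. For $P\subseteq\Gamma_{k-1}^*$ and $R\subseteq\Gamma^*$, let
$$\mathrm{Seq}_k(P,R)=\Gamma_{k-1}^*B_kU_k\ \cap\ \mathrm{All}_k\big(PB_k\cup U_k(R\cap PB_kP)B_k\big).$$
This is the set of words $x_0b_0\cdots x_pb_p$ with all $x_i\in P$, all $b_i\in B_k$, and $x_ib_ix_{i+1}\in R$ for $i<p$.

*Counters.* The only $0$-*block* is $\varepsilon$, and its value is $0$. For $1\le k\le n+1$, a $k$-*block* is a word $x_0b_0\cdots x_pb_p$ in which $p=\mathrm{tow}(k-1)-1$, each $b_i$ is in $B_k$, and $x_i$ is the $(k-1)$-block of value $i$. For $k\le n$ its value is $\sum_i b_i2^i$.

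A $k$-*span* is a word $xyx'$ in which $x$ and $x'$ are $k$-blocks and $y$ is a non-empty word beginning and ending outside $\Gamma_k$. For $k\le n$ we construct languages $\mathrm{Eq}_k$ and $\mathrm{Suc}_k$ such that, for every $k$-span,

- $xyx'\in\mathrm{Eq}_k$ if and only if $x=x'$; and
- $xyx'\in\mathrm{Suc}_k$ if and only if the value of $x'$ is that of $x$ plus one, modulo $\mathrm{tow}(k)$.

Start with $\mathrm{Eq}_0=\mathrm{Suc}_0=\Gamma^*$. For $1\le k\le n+1$ and $b\in B_k$, let
$$\mathrm{At}_b=U_k\,(\mathrm{Eq}_{k-1}\cap\Gamma_{k-1}^*\,b\,\Gamma^*).$$
Consider a $k$-span with $x=x_0b_0\cdots x_pb_p$ and $x'=x_0b'_0\cdots x_pb'_p$. Let $w_i$ be the prefix of the span that ends just before $b'_i$. In a factorization witnessing $w_i\in\mathrm{At}_b$, the second factor must start at some $x_j$ inside $x$, with $b_j=b$. That factor is a $(k-1)$-span from $x_j$ to $x_i$, so it lies in $\mathrm{Eq}_{k-1}$ exactly when $j=i$. Hence
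$$w_i\in\mathrm{At}_b\quad\text{if and only if}\quad b_i=b.$$
Moreover, the prefixes of the span tested by $\mathrm{All}_k$ are exactly the words $w_ib'_i$.

For $k\le n$, let $H_k=\Gamma^*1_k\Gamma_k^*$. Then $w_i\in H_k$ says that some bit of $x'$ below position $i$ is one. Subtracting one flips a bit exactly when all lower bits are zero. Writing $\hat b$ for the opposite bit, we may therefore take
$$\mathrm{Eq}_k=\mathrm{All}_k\Big(\bigcup_{b\in B_k}\mathrm{At}_b\,b\Big),$$
$$\mathrm{Suc}_k=\mathrm{All}_k\Big(\bigcup_{b\in B_k}\big((\mathrm{At}_b\cap H_k)\cup(\mathrm{At}_{\hat b}\cap(\Gamma^*\setminus H_k))\big)\,b\Big).$$

Let $\mathrm{Blk}_k$ be the set of $k$-blocks. For $k\geq1$ it is the intersection of $\mathrm{Seq}_k(\mathrm{Blk}_{k-1},\mathrm{Suc}_{k-1})$ with a regular language. The latter says that $x_i$ contains $1_{k-1}$ exactly when $i>0$, and that $x_p$ contains no $0_{k-1}$. For $k=1$ there are no such letters, and the condition says that $p=0$.

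*Computations.* Let $V$ contain the pairs $(b,b')$ of triples such that the middle cell of $b$ becomes the middle cell of $b'$ after one step. Consider
$$\mathrm{Seq}_{n+2}\Big(\mathrm{Blk}_{n+1},\ \mathrm{All}_{n+1}\big(\textstyle\bigcup_{(b,b')\in V}\mathrm{At}_b\,b'\big)\Big).$$
Its words are sequences of rows of $\mathrm{tow}(n)$ addressed triples, in which vertically adjacent triples are related by $V$. Intersect it with the regular language saying that neighbouring triples overlap correctly, that boundary marks occur exactly at the ends of rows, that the first row is initial, and that the last row is accepting. The result is non-empty exactly when the machine accepts within the given space. We have used polynomially many operations, and automata of polynomial size. ∎

### A.4 Running a Grammar by Copying

Fix a stratified or flat grammar. By adding a new start rule, we may assume that every word of $L(S)$ ends in a new letter $\dashv$, which occurs nowhere else in it.

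The *tags* are the product rules and one extra symbol $*$. Put $\ell(*)=d$, and $\ell(\pi)=\ell(Z)$ for $\pi=(X\to YZ)$. Let $Q$ be the set of tags and nonterminals. Define a labelled graph on the pairs $(\tau,w)$ of a tag and a word:

- the labels of $(\tau,w)$ are $\tau$ and all $X$ with $\ell(X)=\ell(\tau)$ and $w\in L(X)$;
- there is an $r$-edge from $(\tau,uv)$ to $(\pi,v)$ whenever $\pi=(X\to YZ)$, $\ell(X)=\ell(\tau)$ and $u\in L(Y)$.

The graph is finitely branching. Along each edge the level decreases in the stratified case, and the word gets shorter in the flat case. So each node unfolds to a finite concept $F(\tau,w)$ over $Q$ and $r$. In the stratified case its depth is at most $d$.

A *mode* is an element $m$ of $\Gamma\times\{0,1\}$, and $\lambda(m)$ denotes its letter. It *fits* $w$ if $w$ is empty or ends in $\lambda(m)$. Each mode has its own concept names $\Sigma_m=\{q_m,\bar q_m\mid q\in Q\}$, and $\Sigma$ is the union of these sets. Intuitively, $q_m$ is a current label and $\bar q_m$ is a label from the previous step. For a concept $F$ over $Q$ and $r$, obtain $F_m$ and $\bar F_m$ by replacing each $q$ with $q_m$ and with $\bar q_m$, respectively.

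The initial beliefs are $K=Cn(T)$, where
$$T=\{q_m\sqsubseteq\bar q_{m'}\mid q\in Q,\ m\neq m'\}.$$
They contain the *copy inclusions*
$$\exists s.F(*,w)_m\sqsubseteq\exists s.\bar F(*,w)_{m'}\qquad(w\in\Gamma^*,\ m\ne m').$$
For any interpretation $\mathcal J$, let $\mathcal J^+$ be the model of $T$ obtained by adding the names that $T$ requires.

The TBox $\gamma$ contains, for every mode $m$:

1. $\bar\tau_m\sqsubseteq\tau_m$ for every tag $\tau$;
2. $\bar Y_m\sqsubseteq X_m$ for every rule $X\to Y\lambda(m)$;
3. $Y_m\sqcap Z_m\sqsubseteq X_m$ for every rule $X\to Y\,\&\,Z$;
4. $Y_m\sqsubseteq\exists r.(\pi\sqcap N_{\ell(Z)})_m$ and $\exists r.(\pi\sqcap Z)_m\sqsubseteq X_m$ for every product rule $\pi=(X\to YZ)$.

For a mode $m$ fitting the word in question, put
$$\mathrm{Seed}(\tau,\varepsilon,m)=(\tau\sqcap N_{\ell(\tau)})_m,\qquad \mathrm{Seed}(\tau,wa,m)=\bar F(\tau,w)_m .$$
Let $f=(\dashv,0)$. For a word $u$ not containing $\dashv$, fix a mode $m_u$ that fits $u$ and has $\lambda(m_u)\neq{\dashv}$. The query is
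$$\theta_u\ =\ \big(\exists s.\mathrm{Seed}(*,u,m_u)\sqsubseteq\exists s.S_f\big).$$

**Lemma A.6** *If $u$ is a prefix of a word in $L(S)$, then $\gamma$ and the copy inclusions entail $\theta_u$.*

**Proof:** We first show that $\gamma\models\mathrm{Seed}(\tau,w,m)\sqsubseteq F(\tau,w)_m$, by induction on the depth of $F(\tau,w)$. Let $x$ satisfy the left-hand side in a model of $\gamma$. It satisfies $\tau_m$, directly or by item 1. Consider a successor $(\pi,v)$ of $(\tau,w)$, with $\pi=(X\to YZ)$.

(a) If $v=v'a$, then $w=w'a$ and $(\pi,v')$ is a successor of $(\tau,w')$. So $x$ satisfies $\exists r.\mathrm{Seed}(\pi,v,m)$. By induction it satisfies $\exists r.F(\pi,v)_m$.

(b) If $v=\varepsilon$, the same conclusion follows from item 4, provided that $x$ satisfies $Y_m$.

Next, $x$ satisfies $X_m$ whenever $\ell(X)=\ell(\tau)$ and $w\in L(X)$. This is shown by an inner induction on the derivation of $w\in L(X)$. The rule for $N_{\ell(\tau)}$ is covered by the seed. Letter rules and intersection rules are covered by items 2 and 3. A product rule is covered by (a) or (b) together with item 4; in case (b) the premise $w\in L(Y)$ has a shorter derivation. The proviso in (b) now holds for every successor $(\pi,\varepsilon)$, so $x$ satisfies $F(\tau,w)_m$.

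A copy inclusion leads from $\exists s.F(*,w)_m$ to $\exists s.\mathrm{Seed}(*,w\lambda(m'),m')$ for any $m'\ne m$. Every letter has two modes. So we can extend $u$ letter by letter to a word $w\in L(S)$, using $f$ in the last step. Since $S$ is a conjunct of $F(*,w)$, we obtain $\theta_u$. ∎

For the converse we define an interpretation $\mathcal J_u$. Its elements are an unlabelled point $h$ and the triples $(\tau,w,m)$ such that $m$ fits $w$.

- The triple $(\tau,w,m)$ carries $q_m$ for every label $q$ of $(\tau,w)$. If $w=w'a$, it also carries $\bar q_m$ for every label $q$ of $(\tau,w')$.
- The $r$-edges are those of the graph, with the mode unchanged.
- The $s$-edges go from $h$ to the triples $(*,w,m)$ such that $u$ is a prefix of $w$.

For a mode $m'$, put $h\cdot m'=h$ and
$$(\tau,w,m)\cdot m'=\begin{cases}(\tau,w,m)&\text{if }m'=m,\\(\tau,w\lambda(m'),m')&\text{otherwise.}\end{cases}$$

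**Lemma A.7**

1. *$\mathcal J_u\models\gamma$. If $u$ is not a prefix of a word in $L(S)$, then $\mathcal J_u\not\models\theta_u$.*
2. *Let $\mu$ assign modes to the elements of an interpretation $\mathcal M$. Suppose that $\mu$ is constant along $r$-edges and that no $x$ carries a name in $\Sigma\setminus\Sigma_{\mu(x)}$. Then $\rho(e,x)=e\cdot\mu(x)$ is a homomorphism from $\mathcal J_u^+\times\mathcal M$ to $\mathcal J_u$.*

**Proof:** (1) Items 1–3 of $\gamma$ hold by the definition of the labels. For item 4, a triple $(\tau,w,m)$ carrying $Y_m$ has the successor $(\pi,\varepsilon,m)$. A successor carrying $\pi_m$ and $Z_m$ witnesses $w\in L(Y)L(Z)$ and $\ell(X)=\ell(\tau)$.

The triple $(*,u,m_u)$ satisfies its seed. This is clear if $u=\varepsilon$. If $u=u'a$, map each node $(\tau,w)$ below $(*,u')$ to $(\tau,wa,m_u)$. So $h$ satisfies the left-hand side of $\theta_u$. It satisfies the right-hand side only if some extension of $u$ is in $L(S)$.

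(2) Let $e=(\tau,w,m)$ and $m'=\mu(x)$. If $m'=m$, all names at $(e,x)$ are already carried by $e$ in $\mathcal J_u$, because $T$ adds only names of other modes. If $m'\ne m$, they have the form $\bar q_{m'}$ with $q$ a label of $(\tau,w)$, and these are carried by $e\cdot m'$.

In each factor, the two ends of an $r$-edge have the same mode. Appending one letter to both words preserves edges of the graph. So $\rho$ preserves $r$-edges. Finally, the set of $s$-successors of $h$ is closed under every map $e\mapsto e\cdot m'$. ∎

### A.5 Forcing an *e*-Contraction

The construction below uses only $T$, the number $d$, and the facts that $Q\neq\emptyset$ and that there are at least two modes.

A *slot* is a pair $(j,A)$ with $0\le j\le d$ and $A\in\Sigma$. Let $\Omega$ be the set of slots, and $\Omega_m$ the set of slots with $A\in\Sigma_m$. For $W\subseteq\Omega$, let $\mathrm{Path}(W)$ be the concept whose tree is an $r$-path with $d$ edges, carrying $A$ at depth $j$ exactly when $(j,A)\in W$.

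Call a concept *small* if it is $\bot$-free, uses only $\Sigma$ and $r$, and has depth at most $d$. Its slots are the pairs $(j,A)$ such that $A$ occurs in it at depth $j$. Then $\models\mathrm{Path}(W)\sqsubseteq F$ if and only if $F$ is small and its slots lie in $W$.

A *conflict* is a set $\kappa=\{\alpha,\beta\}$ of two slots belonging to different modes. Put
$$C_\kappa=\exists s.\mathrm{Path}(\Omega\setminus\{\alpha\})\sqcap\exists s.\mathrm{Path}(\Omega\setminus\{\beta\}),\qquad D_\kappa=\exists s.\mathop{\sqcap}_{(j,A)\in\kappa}(\exists r.)^jA,$$
$$C=\mathop{\sqcap}_\kappa\exists r.C_\kappa,\qquad D=\exists r.\mathop{\sqcap}_\kappa D_\kappa,\qquad \varphi_d=(C\sqsubseteq D).$$
For small $F$ we have
$$\models C_\kappa\sqsubseteq\exists s.F\quad\text{if and only if}\quad F\text{ does not have both slots of }\kappa.\tag{1}$$
Finally, let $\mathcal M$ be the tree of $\mathop{\sqcap}_m\exists s.\mathrm{Path}(\Omega_m)$.

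**Lemma A.8** *For every admissible e-contraction:*

1. *$K-\varphi_d=K\cap Th(\mathcal I_C)$;*
2. *$K-\varphi_d$ contains $\exists s.F_m\sqsubseteq\exists s.\bar F_{m'}$ whenever $m\neq m'$ and $F$ is a $\bot$-free concept over $Q$ and $r$ of depth at most $d$;*
3. *$\mathcal M$ is a model of $K-\varphi_d$.*

**Proof:** (1) By equation (1), $\models C_\kappa\sqsubseteq D_{\kappa'}$ exactly when $\kappa\ne\kappa'$. So the concepts $C_\kappa$ are pairwise incomparable, $C$ is reduced, and $\not\models C\sqsubseteq D$. We verify the remaining hypothesis of Lemma A.3.

Let $(C\sqsubseteq C')\in K$. The tree of $\exists r.\exists s.\mathrm{Path}(\Omega)$ is a model of $T$ whose root satisfies $C$, and hence $C'$. So $C'=\mathop{\sqcap}_i\exists r.E_i$, where $E_i=\mathop{\sqcap}_j\exists s.F_{ij}$ and all $F_{ij}$ are small.

If some $E_i$ is subsumed by every $D_\kappa$, then $\models C'\sqsubseteq D$. Otherwise, for each $i$ there is a conflict $\kappa$ such that no $F_{ij}$ has both slots of $\kappa$. Then $\models C_\kappa\sqsubseteq E_i$ by equation (1). Hence $\models C\sqsubseteq C'$.

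(2) The inclusion belongs to $K$. In $\mathcal I_C$, only the roots of the $C_\kappa$ have $s$-successors. By equation (1) they all satisfy $\exists s.\bar F_{m'}$, since the slots of $\bar F_{m'}$ belong to one mode.

(3) It suffices to find, for each node $x$ of $\mathcal M$, a non-empty set of nodes of $\mathcal I_C$ whose common concepts are exactly the concepts satisfied by $x$. Every inclusion true in $\mathcal I_C$ then holds at $x$.

For the node at depth $j$ of $\mathrm{Path}(\Omega_m)$, take the nodes at depth $j$ of the paths $\mathrm{Path}(\Omega\setminus\{\alpha\})$ with $\alpha\notin\Omega_m$. All these paths occur in $C$, because every slot belongs to a conflict.

For the root, take the roots of all the $C_\kappa$. By equation (1), their common concepts are the conjunctions of concepts $\exists s.F$ in which $F$ is small and its slots include no conflict. The last condition says that the slots lie in a single $\Omega_m$, as required. ∎

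**Proof of Theorem 3:** Given a stratified grammar, we can construct $T$, $\varphi_d$, $\gamma$ and $\theta_\varepsilon$ in polynomial time. By Lemma A.5, it suffices to show that $\theta_\varepsilon\in(K-\varphi_d)+\gamma$ if and only if $L(S)\ne\emptyset$.

If $L(S)\neq\emptyset$, this follows from Lemmas A.6 and A.8(2).

Suppose that $L(S)=\emptyset$, and let $\mathcal J=\mathcal J_\varepsilon$. Let $\mu$ assign $m$ to the nodes of $\mathrm{Path}(\Omega_m)$ in $\mathcal M$, and any mode to the root. Define $g:\mathcal J\to\mathcal M$ by sending $h$ to the root, and $(\tau,w,m)$ to the node at depth $d-\ell(\tau)$ of $\mathrm{Path}(\Omega_m)$. Since the grammar is stratified, $g$ is a homomorphism.

The homomorphism $\rho$ of Lemma A.7(2) satisfies $\rho(e,g(e))=e$. So $\mathcal J$ is a retract of $\mathcal J^+\times\mathcal M$. Both factors are models of $K-\varphi_d$, the second by Lemma A.8(3). Hence so is $\mathcal J$. By Lemma A.7(1), $\mathcal J$ satisfies $\gamma$ and falsifies $\theta_\varepsilon$. ∎

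**Proof of Theorem 5:** Take $|Q|=4$ and two modes, $1$ and $2$. Then $T$ has eight inclusions. There are $O(d^2)$ conflicts, so $\varphi_d$ has size $O(d^3)$.

We first construct a large antichain of concepts over $Q$ and $r$, each containing a name. At depth $0$, take the six conjunctions of two names. Given an antichain of size $2b$, split it into $b$ pairs. Choose one member $F$ of each pair and conjoin the concepts $\exists r.F$. The possible choices give an antichain of size $2^b$ at the next depth. Its size at depth $d$ is thus $2b_d$, where $b_0=3$ and $b_{d+1}=2^{b_d-1}$. By induction $b_d\ge\mathrm{tow}(d)+2$. Call this antichain $\mathcal F$.

Let $T'$ be a TBox as in the statement. We use a standard property of $\mathcal{EL}$ (Lutz & Wolter, 2010). If $T'\models\exists s.E\sqsubseteq\exists s.E'$, then either $T'\models E\sqsubseteq E'$, or $T'$ has a subconcept $\exists s.B$ with $T'\models\exists s.E\sqsubseteq\exists s.B$ and $T'\models B\sqsubseteq E'$.

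Let $F\in\mathcal F$. By Lemma A.8, $T'$ entails $\exists s.F_1\sqsubseteq\exists s.\bar F_2$. It does not entail $F_1\sqsubseteq\bar F_2$, which fails in $\mathcal M$. So the second alternative holds, with some subconcept $\exists s.B_F$.

If $B_F=B_G$, then $T'$ entails $\exists s.F_1\sqsubseteq\exists s.\bar G_2$, and hence so does $T$. Evaluating this inclusion in $(\mathcal I_{\exists s.F_1})^+$ gives $\models F\sqsubseteq G$, and so $F=G$. Thus $T'$ has at least $|\mathcal F|\geq\mathrm{tow}(d)$ subconcepts. ∎

### A.6 Forcing an *i*-Contraction

**Proof of Theorem 6:** The accepting computations of a Turing machine, suitably written, form the intersection of two context-free languages without the empty word (Hopcroft & Ullman, 1979, Section 8.6). Each computation begins with its initial configuration and a separator. Apply this to a fixed machine with an undecidable language.

Put both context-free grammars in Chomsky normal form, replace each rule $X\to a$ by $X\to N_0a$, and intersect the start symbols. We obtain a fixed flat grammar for which it is undecidable whether a given $u$ is a prefix of a word in $L(S)$. Take $T$, $K$, $\gamma$ and $\theta_u$ as in Section A.4.

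Add a role name $t$, and concept names $R_m$ and $O_m$ for each mode $m$. Let $\chi$ be the conjunction of $\gamma$ with the following inclusions, for all modes $m,m'$ and all $A\in\Sigma_m$:
$$\top\sqsubseteq\exists t.R_m,\qquad R_m\sqsubseteq A\sqcap\exists r.R_m\sqcap\exists s.R_{m'},$$
$$A\sqsubseteq O_m,\qquad \exists r.O_m\sqsubseteq O_m,\qquad O_m\sqcap O_{m'}\sqsubseteq\bot\quad(m\ne m').$$
The vocabulary is that of $\chi$.

Let $\mathcal M$ now have one element $y_m$ for each mode, carrying exactly the names in $\Sigma_m\cup\{R_m,O_m\}$. Interpret $r$ as the identity, and $s$ and $t$ as the total relation. Then $\mathcal M\models\chi$.

*The contraction is forced.* Let $\mathcal N$ be any model of $\chi$. Induction on concepts $E$ gives two facts.

(i) If $y_m$ satisfies $E$, then so does every element of $R_m^{\mathcal N}$.

(ii) If an element of $\mathcal N$ satisfies $E$ and lies in no $O_{m'}$ with $m'\neq m$, then $y_m$ satisfies $E$.

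Fact (i) follows from the first line of inclusions, which together with $A\sqsubseteq O_m$ also gives $R_m\sqsubseteq O_m$. For (ii), every name of a mode $m'$ implies $O_{m'}$. The condition on the $O_{m'}$ passes to $r$-successors. An $s$-successor or $t$-successor meets the condition for some mode, because the $O_{m'}$ are disjoint.

Each $R_m^{\mathcal N}$ is non-empty, and by (i) and (ii) its elements satisfy exactly the concepts that $y_m$ does. Hence $Th(\mathcal N)\subseteq Th(\mathcal M)$. It follows that $K\cap Th(\mathcal M)$ is the greatest subset of $K$ consistent with $\chi$. By Observation 1, every admissible *i*-contraction gives
$$K\star\chi=(K\cap Th(\mathcal M))+\chi .$$

*The result is undecidable.* We show that $\theta_u\in K\star\chi$ if and only if $u$ is a prefix of a word in $L(S)$. The right-hand side of every copy inclusion holds throughout $\mathcal M$. So all copy inclusions belong to $K\star\chi$, and Lemma A.6 gives the "if" direction.

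Suppose that $u$ is not such a prefix. Form $\mathcal J$ from the disjoint union of $\mathcal J_u$ and $\mathcal M$ by adding $O_m$ to every triple of mode $m$, and a $t$-edge from every element to every $y_m$. By Lemma A.7(1) and inspection of the new inclusions, $\mathcal J\models\chi$ and $\mathcal J\not\models\theta_u$.

Define $\rho:\mathcal J^+\times\mathcal M\to\mathcal J$ by $\rho(e,y_m)=e\cdot m$ for $e$ in $\mathcal J_u$, and by $\rho(y_{m'},y_m)=y_m$. This is a homomorphism:

- on pairs of the first kind, Lemma A.7(2) covers $\Sigma$, $r$ and $s$;
- if such a pair $(e,y_m)$ carries $O_m$, then $e$ has mode $m$, and the pair is sent to $e$;
- on pairs of the second kind, $\rho$ is a projection;
- no $r$-edge or $s$-edge joins the two kinds, and every $t$-edge ends in a pair that is sent into $\mathcal M$.

Define $g:\mathcal J\to\mathcal M$ by sending $y_m$ and all triples of mode $m$ to $y_m$, and $h$ to any element. This is a homomorphism, and $\rho(e,g(e))=e$ for all $e$. So $\mathcal J$ is a retract of $\mathcal J^+\times\mathcal M$, and hence a model of $K\cap Th(\mathcal M)$. Therefore $\theta_u\notin K\star\chi$. ∎
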